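# The Cost of a Shared Layer in Learning to Defer with Multiple Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning to defer with $n$ classes and $n_e$ experts when the prediction and deferral scores are read from a common hidden layer of width $d$. Width one already represents the Bayes rule. We show that minimizers of the logistic deferral surrogate can nevertheless have deferral regret close to one at every width up to order $n_e\log n$, on a single distribution. This number of failing widths is the largest possible, up to a constant factor. Giving the experts their own hidden units reduces it to $O(n_e+\log n)$, and so does weighting each expert by $n_e$ in a decoupled surrogate. The upper bounds follow from new $\mathcal H$-consistency bounds that remain informative when the minimizability gap is large.

## 1 Introduction

A small model can often be improved by passing some of its inputs to larger or more specialized models. In language applications, it must then score a large vocabulary as well as a pool of experts. Its last hidden layer usually has far fewer units than there are scores.

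Mozannar and Sontag (2020) gave a Bayes-consistent surrogate loss for deferral to one expert, and Verma et al. (2023) extended it to several. Mao, Mohri and Zhong (2024) derived a general family of such losses and proved $\mathcal H$-consistency bounds for it. More recently, Liu et al. (2026) observed that additional experts can degrade the predictor. Montreuil et al. (2026) proposed a decoupled surrogate whose consistency constant is independent of the number of experts at a fixed per-expert weight.

These guarantees control the deferral loss through the distance to the *pointwise* optimum of the surrogate. For a restricted hypothesis set, that distance includes a minimizability gap, which is large enough to make them vacuous for some narrow networks.

They also leave a design choice unexplained. The main experiments of Mao et al. (2024) use one network for the predictor and another for the deferral scores. At equal total width, their bound would favor a shared layer, since a larger hypothesis set has a smaller gap. This raises the question: how wide must a shared layer be for the surrogate minimizer to defer correctly?

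**Our contributions.** We answer this question for the logistic and the decoupled surrogates (Section 3).

- We prove $\mathcal H$-consistency bounds in which the minimizability gap is replaced by its decrease under a few additional units. For the logistic surrogate, at most $O(n_e\log n/\epsilon^2)$ widths have regret above $\epsilon$. For bounded scores, we give a bound with no gap at every width $d>n_e+1$ (Section 4).
- Our main result shows that the *product* $n_e\log n$ is necessary. One distribution makes the minimizers fail almost completely at all widths up to that order. At larger widths, the worst-case regret is still of order at least $\sqrt{n_e\log n/d}$ (Section 5).
- Decoupling the loss does not remove the product. Splitting the layer, or increasing the weight of the experts, turns it into a sum.

We also derive a learning bound (Section 6). Appendix A discusses related work and the origin of the techniques. We begin with notation.

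## 2 Preliminaries

Let $\mathcal X$ be the input space and $[n]$, $n\ge2$, the label set. There are $n_e\geq1$ experts. Action $a\le n$ predicts label $a$ and costs $1_{a\ne y}$. Action $n+j$ defers to expert $j$ and costs $c_j(x,y)\in[0,1]$. A hypothesis $h\colon\mathcal X\to\mathbb R^{n+n_e}$ selects an action, whose cost is the deferral loss $\mathsf L_{\rm def}$.

Write $p(x)$ for the conditional label distribution. Define $q(x)\in[0,1]^{n+n_e}$ by
$$q_y=p_y\quad(y\le n),\qquad q_{n+j}=1-\mathbb E_{y|x}[c_j(x,y)].$$
Action $a$ has conditional loss $1-q_a$. All the expected losses below depend on the costs only through $q$. The results therefore also apply to random experts that are correct with probability $q_{n+j}(x)$.

For a loss $\mathsf L$, let $\mathcal E_{\mathsf L}(h)$ be its expectation and $\mathcal E^*_{\mathsf L}(\mathcal H)$ the infimum over $\mathcal H$. The minimizability gap and the deferral regret are
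$$\mathcal M_{\mathsf L}(\mathcal H)=\mathcal E^*_{\mathsf L}(\mathcal H)-\mathbb E_x\Big[\inf_{h\in\mathcal H}\mathbb E_{y|x}\mathsf L(h,x,y)\Big],\qquad \mathcal R(h)=\mathcal E_{\mathsf L_{\rm def}}(h)-\mathbb E_x\big[1-\max_aq_a\big].$$
Norms are Euclidean unless indicated otherwise.

## 3 Surrogate losses and hypothesis sets of bounded width

Let $s$ be the softmax of all the scores $h(x)$, and $\hat p$ the softmax of the $n$ class scores. The logistic member of the family of Mao et al. (2024) is
$$\mathsf L_{\log}(h,x,y)=-\log s_y-\sum_{j=1}^{n_e}(1-c_j(x,y))\log s_{n+j}.$$
It is used with the action of largest score. The decoupled surrogate of Montreuil et al. (2026), with per-expert weight $\omega>0$, is
$$\mathsf L_\omega(h,x,y)=-\log\hat p_y+\omega\sum_{j=1}^{n_e}\Big[\log(1+e^{h_{n+j}})-(1-c_j(x,y))h_{n+j}\Big].$$
It is used with the largest entry of $(\hat p,\sigma(h_{n+1}),\dots,\sigma(h_{n+n_e}))$, where $\sigma$ is the sigmoid. Throughout, $\mathsf L$ denotes either surrogate, with the convention $\omega=1$ for $\mathsf L_{\log}$.

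A *shared layer* of width $d$ gives the hypothesis set
$$\mathcal H_d=\big\{x\mapsto W\phi(x)+b:\ W\in\mathbb R^{(n+n_e)\times d},\ b\in\mathbb R^{n+n_e},\ \phi\colon\mathcal X\to\mathbb R^d\text{ measurable}\big\}.$$
We leave the features unrestricted in order to isolate the effect of the width. For $d\ge n_e$, a *split layer* $\mathcal H_d^{\rm split}\subset\mathcal H_d$ gives one unit to each deferral score and the other $d-n_e$ units to the class scores.

The set $\mathcal H_1$ contains a Bayes rule for both decision rules. To see this, let $z_y=-y$ and $z_{n+j}=j+3$. Take $h_a(x)=2z_at-z_a^2$, where $t=z_{a^*}$ and $a^*$ is an optimal action at $x$. The largest score is that of $a^*$. For the decoupled rule, there are two cases:

- If $a^*\le n$, then $\hat p_{a^*}>1/2$ and all deferral scores are negative.
- If $a^*>n$, then $\max_y\hat p_y\le\sigma(2t+3)<\sigma(t^2)=\sigma(h_{a^*})$.

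Thus $\mathcal R(h)=\mathcal E_{\mathsf L_{\rm def}}(h)-\mathcal E^*_{\mathsf L_{\rm def}}(\mathcal H_d)$ for every $d\ge1$.

Surrogate minimizers need not exist. We therefore define
$$\overline\rho_d=\sup\ \limsup_k\mathcal R(h_k),\qquad\underline\rho_d=\inf\ \liminf_k\mathcal R(h_k),$$
where the supremum and infimum range over sequences in $\mathcal H_d$ with $\mathcal E_{\mathsf L}(h_k)\to\mathcal E^*_{\mathsf L}(\mathcal H_d)$. A width is *$\epsilon$-bad* if $\overline\rho_d>\epsilon$.

## 4 $\mathcal H$-consistency bounds for surrogate losses

For $\mathsf L_{\log}$ and $h\in\mathcal H_d$, the main theorem of Mao et al. (2024) gives
$$\mathcal R(h)\le\sqrt2\,(n_e+1)\big(\mathcal E_{\mathsf L}(h)-\mathcal E^*_{\mathsf L}(\mathcal H_d)+\mathcal M_{\mathsf L}(\mathcal H_d)\big)^{1/2}.$$
The bound of Montreuil et al. (2026) for $\mathsf L_\omega$ has the same form, with constant $\max\{\sqrt2,\sqrt{2/\omega}\}$. The gap can be at least $\frac14\log n-6$ for all $d<\sqrt n$ (see the remark after Lemma 10). For large $n$, both bounds are then vacuous at all these widths. The next theorem avoids this.

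**Theorem 1 ($\mathcal H$-consistency bound for a shared layer).** *For every distribution and every $h\in\mathcal H_d$,*
$$\mathcal R(h)^2\le8\big(\mathcal E_{\mathsf L}(h)-\mathcal E^*_{\mathsf L}(\mathcal H_{d+2})\big)+\frac8\omega\big(\mathcal E_{\mathsf L}(h)-\mathcal E^*_{\mathsf L}(\mathcal H_{d+n_e})\big).$$

The proofs for this section are in Appendix B. The idea is that two additional units turn any error in the class probabilities into a decrease of the surrogate loss, while $n_e$ additional units correct all the deferral scores. Summing over the widths gives the following.

**Corollary 2.** *For every distribution,*
$$\sum_{d\ge n_e}\overline\rho_d^{\,2}\le8\Big(2+\frac{n_e}\omega\Big)\log n.$$
*Hence at most $n_e+8(2+n_e/\omega)\log n/\epsilon^2$ widths are $\epsilon$-bad. With $\mathcal H_d^{\rm split}$ in place of $\mathcal H_d$, the sum is at most $8\log n$.*

When the class scores are bounded, there are no exceptional widths beyond $n_e+1$.

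**Theorem 3 (Bound with no minimizability gap).** *Let $\omega\ge1$ and $d>n_e+1$. Let $h\in\mathcal H_d$ have class scores $\langle W_y,\phi(x)\rangle+b_y$, with $\phi(x)\in\mathbb R^d$ and $\|W_y\|\,\|\phi(x)\|\le B$ for all $x$ and all $y\le n$. Then, for every distribution,*
$$\mathcal R(h)\le\sqrt{8\big(\mathcal E_{\mathsf L}(h)-\mathcal E^*_{\mathsf L}(\mathcal H_d)\big)}+\frac{4B\sqrt{n_e+1}}{d-n_e-1}.$$
*If the class scores lie in $[-\Lambda,\Lambda]$ and $d\ge2(n_e+1)$, the last term can be replaced by $16\Lambda\sqrt{(n_e+1)/d}$.*

## 5 Lower bounds

A shared layer can imitate a split one, so the product $n_e\log n$ in Corollary 2 might appear to be an artifact. The following theorem, our main result, shows that it is not.

**Theorem 4 (Failure at all small widths).** *For every $\epsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $n_e\ge C$, $n\ge n_e^C$ and $\omega\le1$. Then there are a distribution and costs such that*
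$$\underline\rho_d\ge1-\epsilon\qquad\text{for every }1\le d\le c\,n_e\log n.$$

On this distribution, the best hypothesis in $\mathcal H_d$ has deferral loss at most $\epsilon$. Yet every surrogate minimizing sequence has limiting deferral loss at least $1-\epsilon$. Minimizing the same surrogate over the *smaller* set $\mathcal H^{\rm split}_{n_e}$ gives zero regret.

The next theorem covers larger widths and all weights.

**Theorem 5 (Regret at a given width).** *There are absolute constants $c,C>0$ with the following property. Let $n_e\ge C$, $d\ge2$, $n\ge(d+n_e)^C$ and $\omega>0$. Then there are a distribution and costs such that*
$$\underline\rho_d\ge c\min\Big\{1,\sqrt{\frac{n_e\log n}{\omega\,d}}\Big\}.$$

The proofs are in Appendix C. In both constructions, each input has many plausible labels and one specialist among the experts. Informally, a unit spent on the specialists lowers the surrogate loss by only about $\omega/n_e$, since each specialist is relevant to few inputs. A unit spent on the labels can lower it by about $\log n/d$. The proof must rule out every way of using the same units for both purposes, including ways that need arbitrarily large weights.

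Theorem 4 and Corollary 2 give the following worst-case counts, for fixed $\epsilon$ and with $n,n_e$ as in Theorem 4.

| Layer | Surrogate | Number of $\epsilon$-bad widths |
|---|---|---|
| shared | $\mathsf L_{\log}$, or $\mathsf L_\omega$ with $\omega=1$ | $\Theta(n_e\log n)$ |
| shared | $\mathsf L_\omega$ with $\omega=n_e$ | $O(n_e+\log n)$ |
| split | $\mathsf L_{\log}$ or any $\mathsf L_\omega$ | $O(n_e+\log n)$ |

Averaging the expert terms, that is taking $\omega=1/n_e$, has the opposite effect. By Theorem 5, any given width up to order $n_e^2\log n$ can then have constant regret.

For $\omega\le n_e\le d$, the rate in Theorem 5 matches the one that Corollary 2 guarantees for most widths in $[d,2d]$. The quantifiers differ, however, because the distribution in Theorem 5 depends on $d$. We therefore do not claim that the factor $1/\epsilon^2$ in the count is tight.

## 6 Learning bounds

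Let $\omega\ge1$ and $d>n_e+1$, and let $\mathcal H\subset\mathcal H_d$ consist of hypotheses satisfying the norm condition of Theorem 3. Suppose that $\mathsf L\le B_{\mathsf L}$ on $\mathcal H$, and let $\mathfrak R^{\mathsf L}_m(\mathcal H)$ be the Rademacher complexity of the loss class.

**Corollary 6 (Learning bound).** *With probability at least $1-\delta$ over an i.i.d. sample $S$ of size $m$, an empirical minimizer $\hat h_S$ of $\mathsf L$ in $\mathcal H$ satisfies*
$$\mathcal R(\hat h_S)\le\sqrt8\Big(4\mathfrak R^{\mathsf L}_m(\mathcal H)+2B_{\mathsf L}\sqrt{\tfrac{\log(2/\delta)}{2m}}+\mathcal E^*_{\mathsf L}(\mathcal H)-\mathcal E^*_{\mathsf L}(\mathcal H_d)\Big)^{1/2}+\frac{4B\sqrt{n_e+1}}{d-n_e-1}.$$

Indeed, the first two terms in parentheses bound $\mathcal E_{\mathsf L}(\hat h_S)-\mathcal E^*_{\mathsf L}(\mathcal H)$ with that probability, by the standard estimate used in the learning bound of Mao et al. (2024). Theorem 3 then applies. The approximation term compares $\mathcal H$ only with networks of the same width.

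## 7 Conclusion

With a shared layer, the number of widths at which logistic surrogate minimization can fail is of order $n_e\log n$. A split layer or a larger weight on the experts reduces it to $O(n_e+\log n)$. The lower bounds are worst-case statements with large constants, and we have not tested the effect empirically. It remains open whether the last bound of Theorem 3 holds for unbounded scores, with $O(\sqrt{\log n})$ in place of $\Lambda$.

## References

- P. Awasthi, A. Mao, M. Mohri, Y. Zhong. Multi-class $\mathcal H$-consistency bounds. NeurIPS, 2022.
- S. Baker. The multinomial-Poisson transformation. *The Statistician*, 1994.
- R. Basri, D. Jacobs. The softmax bottleneck does not limit the probabilities of the most likely tokens. ICLR, 2026.
- J. Błasiok, P. Gopalan, L. Hu, A. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. arXiv:2304.09424, 2023.
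- K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
- D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7, 1963.
- N. Godey, Y. Artzi. Lost in backpropagation: the LM head is a gradient bottleneck. arXiv:2603.10145, 2026.
- A. Grivas, N. Bogoychev, A. Lopez. Low-rank softmax can have unargmaxable classes in theory but rarely in practice. ACL, 2022.
- S. Liu, Y. Cao, L. Feng, B. An, L. Ong. When more experts hurt: underfitting in multi-expert learning to defer. arXiv:2602.17144, 2026.
- A. Mao, M. Mohri, Y. Zhong. Principled approaches for learning to defer with multiple experts. ISAIM, 2024.
- A. Mao, M. Mohri, Y. Zhong. Mastering multiple-expert routing: realizable $H$-consistency and strong guarantees for learning to defer. ICML, 2025.
- P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 1970.
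- S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT, 2017.
- Y. Montreuil, A. Carlier, L. X. Ng, W. T. Ooi. Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414, 2026.
- H. Mozannar, D. Sontag. Consistent estimators for learning to defer to an expert. ICML, 2020.
- H. Mozannar et al. Who should predict? Exact algorithms for learning to defer to humans. AISTATS, 2023.
- K. Mulmuley. Dehn–Sommerville relations, upper bound theorem, and levels in arrangements. SoCG, 1993.
- H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- R. Verma, D. Barrejón, E. Nalisnick. Learning to defer to multiple experts. AISTATS, 2023.
- Z. Yang, Z. Dai, R. Salakhutdinov, W. Cohen. Breaking the softmax bottleneck. ICLR, 2018.
- J. Zhang, C. Scott. Label embedding via low-coherence matrices. arXiv, 2023.

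## Appendix A. Related work

The framework of multi-class $\mathcal H$-consistency bounds is due to Awasthi et al. (2022). Mozannar et al. (2023) showed that the logistic deferral surrogate is not realizable-consistent, and Mao et al. (2025) gave realizable-consistent surrogates for several experts. Liu et al. (2026) and Montreuil et al. (2026) trace the effect of many experts to the targets and gradients of the loss. The effect studied here occurs at the global population optimum and persists after the loss is decoupled.

The rank restriction on the scores is known as the softmax bottleneck (Yang et al., 2018). Grivas et al. (2022), Basri and Jacobs (2026) and Godey and Artzi (2026) study which outputs it can *represent*. The last of these shows that width two can represent the top label and its probability. Our question is which outputs the minimizer *selects*. Ramaswamy and Agarwal (2016) and Zhang and Scott (2023) study low-dimensional surrogates fixed in advance, whereas $W$ is learned here.

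Several techniques are borrowed.

- Improving a model by a small addition, and then summing over sizes to bound the number of bad ones, is the argument of Błasiok et al. (2023).
- Theorem 3 is similar in spirit to the analysis of rank-constrained optima by Mei et al. (2017).
- Identity (5) is the multinomial–Poisson transformation (Baker, 1994).
- Lemma 9 combines the lowest-vertex proof of the upper bound theorem (McMullen, 1970; Mulmuley, 1993) with the sampling method of Clarkson and Shor (1989).
- The squared polynomials in Lemma 11 are those showing that cyclic polytopes are neighborly (Gale, 1963).

## Appendix B. Proof of $\mathcal H$-consistency bounds

Write $\mathrm{kl}(a,b)=a\log(a/b)-a+b\geq0$.

### B.1 Conditional regrets

**Lemma 7.** *The conditional regret of $\mathsf L$ equals $\mathrm{KL}(p\|\hat p)+\Delta$, where $\Delta=\Delta(h,x)\ge0$ has the following properties.*

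*(i) It depends on the class scores only through $\sum_{y\le n}e^{h_y}$.*

*(ii) For any class scores, the deferral scores can be chosen to make it uniformly as small as desired.*

*(iii) $\mathcal R(h)^2\le8\,\mathbb E\big[\frac12\|p-\hat p\|^2+\Delta/\omega\big]$.*

*Proof.* Let $\tilde q$ be $q$ with $p$ replaced by $\hat p$.

For $\mathsf L_{\log}$, put $Q=\sum_aq_a$. The conditional regret is $\sum_aq_a\log\frac{q_a}{Qs_a}$. The ratio $s_y/\hat p_y$ is the same for all $y\le n$. Hence the regret equals $\mathrm{KL}(p\|\hat p)+\Delta$ with
$$\Delta=\sum_a\tilde q_a\log\frac{\tilde q_a}{Qs_a}=\sum_a\mathrm{kl}(\tilde q_a,Qs_a),$$
and (i) holds. The choice $h_{n+j}=\log(q_{n+j}+\eta)+\log\sum_{y\le n}e^{h_y}$ gives $\Delta\le n_e\eta$, which proves (ii). Set $\hat q_a=\min\{Qs_a,1\}$. For $a\le1$ we have $\mathrm{kl}(a,b)\ge\frac12(a-\min\{b,1\})^2$, so $\|\tilde q-\hat q\|^2\le2\Delta$.

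For $\mathsf L_\omega$, set $\hat q=(\hat p,\sigma(h_{n+1}),\dots,\sigma(h_{n+n_e}))$. Then $\Delta$ is $\omega$ times the sum of the Bernoulli divergences between $q_{n+j}$ and $\hat q_{n+j}$. Property (i) is immediate, and $\hat q_{n+j}=(q_{n+j}+\eta)/(1+2\eta)$ gives (ii). Pinsker's inequality implies $\|\tilde q-\hat q\|^2\le2\Delta/\omega$.

In both cases the selected action maximizes $\hat q$, so its conditional regret is at most $\sqrt2\|q-\hat q\|$. The square of this quantity is at most $4\|p-\hat p\|^2+4\|\tilde q-\hat q\|^2$. Jensen's inequality gives (iii). ∎

### B.2 Proof of Theorem 1 and Corollary 2

Replacing the deferral scores by arbitrary functions takes $n_e$ additional units. By (ii),
$$\mathbb E\Delta\le\mathcal E_{\mathsf L}(h)-\mathcal E^*_{\mathsf L}(\mathcal H_{d+n_e}).\tag{1}$$

Let $f$ denote the class scores. Draw $\zeta$ uniformly from $\{\pm1\}^n$ and put $g(x)=\langle\zeta,p-\hat p\rangle$. By Hoeffding's lemma, replacing $f$ by $f+g\zeta$ changes $\mathrm{KL}(p\|\hat p)$ by
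$$\log\sum_y\hat p_ye^{g\zeta_y}-g\langle\zeta,p\rangle\le g\langle\zeta,\hat p-p\rangle+\frac{g^2}2=-\frac{g^2}2.\tag{2}$$
This takes one unit, and $\mathbb E_\zeta g^2=\|p-\hat p\|^2$. A second unit shifts all the class scores equally, so as to restore $\sum_ye^{f_y}$ and hence $\Delta$. Averaging over $\zeta$ yields
$$\tfrac12\mathbb E\|p-\hat p\|^2\le\mathcal E_{\mathsf L}(h)-\mathcal E^*_{\mathsf L}(\mathcal H_{d+2}).\tag{3}$$
Theorem 1 follows from (1), (3) and (iii).

Let $M_d=\mathcal M_{\mathsf L}(\mathcal H_d)$. Since $b$ is free, the pointwise infimum in its definition does not depend on $d$. Thus $M_d$ is non-negative and non-increasing, and
$$\overline\rho_d^{\,2}\le8(M_d-M_{d+2})+\tfrac8\omega(M_d-M_{d+n_e}).$$
Taking $f=0$ in (ii) gives $M_{n_e}\le\log n$. Summing over $d\ge n_e$ proves the first part of Corollary 2.

For a split layer the deferral scores are already free. Then (1) holds with $\mathcal H^{\rm split}_d$ on its right side, and (3) holds with $\mathcal H^{\rm split}_{d+1}$. The same summation gives $8\log n$. ∎

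### B.3 Proof of Theorem 3

Put $t=n_e+1$. We may assume $B/(d-t)\le1/4$, since otherwise the bound exceeds one.

Let $g_1,\dots,g_t$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $P$ be the orthogonal projection onto their span. Rotation invariance gives $\mathbb E[\sum_ig_ig_i^\top\mid P]=dP$. Replacing $\phi$ by $\frac d{d-t}(I-P)\phi$ frees $t$ units. It changes the score of class $y$ by
$$\xi_y=\frac1{d-t}\,\mathbb E\Big[\sum_{i\le t}\big(\langle W_y,\phi\rangle-\langle W_y,g_i\rangle\langle\phi,g_i\rangle\big)\Bigm|P\Big].$$

After division by $d-t$, each summand has the law of $\sum_\pm\lambda_\pm(1-Z_\pm^2)$. Here $Z_\pm$ are independent standard Gaussians and
$$\lambda_\pm=\frac{\langle W_y,\phi\rangle\pm\|W_y\|\|\phi\|}{2(d-t)},\qquad\lambda_+^2+\lambda_-^2\le\frac{B^2}{(d-t)^2}.$$
Recall that $\mathbb Ee^{\lambda(Z^2-1)}\le e^{2\lambda^2}$ for $|\lambda|\le1/4$. With Jensen's inequality, this gives
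$$\mathbb E\xi_y=0,\qquad\log\mathbb Ee^{\xi_y}\le\tau:=\frac{2tB^2}{(d-t)^2}.$$
By concavity of the logarithm, adding $\xi$ to any fixed class scores increases their expected cross-entropy by at most $\tau$.

Now use the class scores $f+g\zeta+\xi$, with $\zeta$ independent of $P$ and $g$ as in (2). Choose the deferral scores by (ii). The total width is $(d-t)+1+n_e=d$. Therefore
$$\mathcal E^*_{\mathsf L}(\mathcal H_d)\le\mathcal E_{\mathsf L}(h)-\mathbb E\big[\tfrac12\|p-\hat p\|^2+\Delta\big]+\tau,$$
and (iii) proves the first claim.

For the second claim, fix $x_0$. The vectors $f(x)-f(x_0)$ span a space of dimension at most $d$. By John's theorem, that space has a Euclidean norm $|\cdot|$ with $\|v\|_\infty\le|v|\le\sqrt d\|v\|_\infty$. In orthonormal coordinates for this norm, we can take $B=2\Lambda\sqrt d$. ∎

## Appendix C. Proof of lower bounds

### C.1 The distributions

Put $J=n_e-1$. Fix $\theta\in(0,\frac14]$, $\beta\in(0,1-2\theta]$, $\mu\in(0,\frac12]$ and integers $1\le r\le N\le n/2$.

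- **Inputs.** We take $x=(T,j)$, where $T$ is a random $r$-subset of $[N]$ and $j$ is independent and uniform in $[J]$. The law of $T$ is chosen later.
- **Labels.** Each $y\in T$ has probability $\mu/r$. The remaining mass is uniform on $\{N+1,\dots,n\}$.
- **Costs.** We take $1-c_i(x,y)=\alpha_i+\beta1_{i=j}$, where $\alpha_i=\theta$ for $i\le J$ and $\alpha_{n_e}=\theta(1+\beta)$.

The parameters will ensure that all label probabilities are at most $\theta$. Expert $j$ is then optimal, and every other action has conditional regret at least $(1-\theta)\beta$.

For $w\in\mathbb R^N$ and an affine subspace $A\subset\mathbb R^N$, define
$$K_T(w)=\sum_{y\le N}\mathrm{kl}(1_{y\in T},e^{w_y})=\sum_{y\le N}e^{w_y}-\sum_{y\in T}w_y-r,\qquad K_T(A)=\inf_{w\in A}K_T(w).\tag{4}$$
The function $K_T$ is convex and non-negative.

For weights $q_a\geq0$ with sum $Q>0$, direct minimization gives
$$-\sum_aq_a\log\operatorname{softmax}(h)_a=\min_t\sum_a\big(e^{h_a+t}-q_a(h_a+t)\big)+Q\log Q-Q.\tag{5}$$
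Apply (5) to all the scores for $\mathsf L_{\log}$, and to the class scores for $\mathsf L_\omega$. Let $u(x)$ be the score vector after the optimal shift.

Let $F(t)=e^t$ for $\mathsf L_{\log}$ and $F(t)=\log(1+e^t)$ for $\mathsf L_\omega$. Define $u_i^0$ by $F'(u^0_i)=\alpha_i$, and put
$$w_y=u_y-\log\frac\mu r\quad(y\le N),\qquad v_i=u_{n+i}-u_i^0\quad(i\le n_e),$$
$$\Psi(v)=\sum_i\big(F(u_i^0+v_i)-F(u_i^0)-\alpha_iv_i\big),\qquad\kappa=\frac\mu{r\omega}.$$
Up to a term independent of $h$, the conditional surrogate loss divided by $\omega$ is
$$\kappa K_T(w)+\Psi(v)-\beta v_j+\frac1\omega\sum_{y=N+1}^n\mathrm{kl}(p_y,e^{u_y}).\tag{6}$$
For $h\in\mathcal H_d$, the points $(w,v)$ lie in an affine space of dimension at most $d+1$.

We need two estimates on $\Psi$. In both cases $F''(u_i^0)\ge\theta/2$ and $|F'''|\le F''$. Also $e^{-t}-1+t\ge t^2/(2+t)$ for $t\ge0$. Hence
$$\Psi(v)\ge\frac\theta2\cdot\frac{\|v\|^2}{2+\|v\|}.\tag{7}$$
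Next, there is $R\ge1$, depending only on $\theta$, such that
$$(1-\theta)\Psi(v)-\beta v_j<\beta^2\quad\Longrightarrow\quad\|v\|\le R\beta\ \text{ and }\ (1-\theta)\Psi(v)\ge\|v\|^2/R.\tag{8}$$
Indeed, the $j$th term of $\Psi$ has limiting slope at least $1-\theta$ at $+\infty$, and $(1-\theta)^2>1-2\theta\ge\beta$. The premise therefore bounds $v_j$ from above in terms of $\theta$ alone. It then bounds $\Psi(v)$ and, by (7), $\|v\|$. Applying (7) again gives $(1-\theta)\Psi(v)\ge\|v\|^2/R'$ for some $R'=R'(\theta)$. Finally, $\|v\|^2/R'<\beta\|v\|+\beta^2$ gives (8) with $R=R'+1$.

### C.2 Labels that occupy the whole layer

We say that the law of $T$ *saturates width $d$ with slack $s_0\ge1$* if, for some $K_0\ge0$, the following three conditions hold.

- **(S1)** For every $\eta>0$, some affine space $A$ of dimension at most $d$ has $K_T(A)\le K_0+\eta$ almost surely.
- **(S2)** Every affine space $A$ of dimension at most $d+1$ has $\mathbb E(K_0-K_T(A))_+\le s_0\log N$.
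- **(S3)** For every integer $s\ge s_0$, every affine space $A$ of dimension at most $d+1-s$ has
$$\Pr\big[K_T(A)<K_0+\tfrac s{32}\log N\big]\le N^{-s/20}.$$

**Lemma 8.** *There are $C_0,C_1,c_1>0$, depending only on $\theta$, with the following property. Let $J\ge2$, $N\ge J^{C_1}$ and $\kappa=C_0\beta^2/(J\log N)$. If the law of $T$ saturates width $d$ with slack $s_0\le c_1J$, then $\underline\rho_d\ge(1-\theta)^2\beta$.*

*Proof.* Take $C_0=32R(R+1)$. Take $C_1$ large enough that $N\ge J^{C_1}$ implies
$$\log N\ge64,\qquad2RJ^4N^{-1/20}\log N\le\frac1{2J}.\tag{9}$$
Fix $h\in\mathcal H_d$ and write $(w^j,v^j)$ for its point at $(T,j)$. Let $\mathcal A$ be an affine space of dimension at most $d+1$ containing these points for all $(T,j)$, and let $A$ be its projection on the $w$ coordinates. Put
$$Z=\kappa(K_0-K_T(A))_+,\qquad e_j=\kappa(K_T(w^j)-K_0)+Z\ge0,$$
$$G_j=e_j+(1-\theta)\Psi(v^j)-\beta v^j_j.$$

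*Step 1: the gain on the experts is bounded by a rank.* Fix $T$, and call $j$ *tame* if $G_j<\beta^2$. If no index is tame, then $\sum_jG_j\ge0$, so suppose that one is.

By (8), a tame $j$ has $\|v^j\|\le R\beta$ and $e_j\le(R+1)\beta^2$. Let $j_0$ minimize $e_j$ among tame indices. Let $V$ be the $J\times J$ matrix whose row $j$ is $(v_1^j,\dots,v_J^j)$ if $j$ is tame, and zero otherwise. Let $k$ be the number of singular values of $V$ above $\beta/J$.

Each non-tame index has $G_j\ge\beta^2\ge e_{j_0}/(R+1)$. The trace of $V$ is at most the sum of its singular values, and $\beta t-t^2/R\le R\beta^2/4$ for all $t$. Thus, by (8),
$$\sum_jG_j\ge\frac{Je_{j_0}}{R+1}-\beta\operatorname{tr}V+\frac{\|V\|_F^2}R\ge\frac{Je_{j_0}}{R+1}-\Big(\frac{kR}4+1\Big)\beta^2.\tag{10}$$

*Step 2: a large rank is paid for on the labels.* Call $T$ *exceptional* if some index is tame and $s=k-1$ satisfies
$$s\ge s_0\quad\text{and}\quad e_{j_0}/\kappa+1<\tfrac s{32}\log N.$$
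We show that this has probability at most $1/J$.

Let $T$ be exceptional. Subtracting row $j_0$ from all the tame rows of $V$ is a change of rank at most one. It therefore leaves at least $s$ singular values above $\beta/J$. By the Cauchy–Binet formula, the squared $s\times s$ minors of the new matrix sum to at least $(\beta/J)^{2s}$. Hence some minor, with tame rows $I'$ and columns $I$, has absolute value at least $(\beta/J)^s/\binom Js$.

Take the simplex with vertices $(w^j,v^j)$, $j\in I'\cup\{j_0\}$, and shrink it toward $(w^{j_0},v^{j_0})$ by the factor $1/(J\log N)$. For $j\in I'$,
$$K_T(w^j)-K_T(w^{j_0})\le e_j/\kappa\le J\log N.$$
By convexity, every point of the shrunken simplex therefore satisfies
$$K_T(w)\le K_0+e_{j_0}/\kappa+1<K_0+\tfrac s{32}\log N.\tag{11}$$
The image of this simplex under $(w,v)\mapsto v_I$ lies in the cube $[-R\beta,R\beta]^s$. Since $s!\binom Js\le J^s$, it occupies at least a fraction $(2RJ^3\log N)^{-s}$ of that cube. In particular, the map sends $\mathcal A$ onto $\mathbb R^s$.

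Now fix any set $I$ of size $s\ge s_0$ for which this map is onto. Its fibers in $\mathcal A$ have dimension at most $d+1-s$ and do not depend on $T$. By (S3), each fiber contains a point with $K_T(w)<K_0+\frac s{32}\log N$ with probability at most $N^{-s/20}$. By Fubini's theorem and Markov's inequality, such fibers cover the above fraction of the cube with probability at most $(2RJ^3N^{-1/20}\log N)^s$. Summing over the at most $J^s$ sets $I$ and over $s\ge1$, and using (9), gives at most $1/J$.

*Step 3: conclusion.* If $T$ is not exceptional and $k-1\ge s_0$, then $e_{j_0}\ge\kappa k\log N/128$. By the choice of $C_0$, (10) is then at least $-\beta^2$. If $k-1<s_0$, it is at least $-((s_0+1)R/4+1)\beta^2$. For exceptional $T$ we use $k\le J$. Together with (S2), this gives
$$\mathbb E[G_j]\ge-\Big(\frac{(s_0+2)R}4+1\Big)\frac{\beta^2}J,\qquad\mathbb EZ\le\frac{C_0s_0\beta^2}J.\tag{12}$$

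Consider the hypothesis with class scores on $[N]$ given by (S1), exact constant scores for the other labels, and $v=0$. It belongs to $\mathcal H_d$, and taking $t=0$ in (5) bounds its loss from above. By (6), every minimizing sequence therefore satisfies
$$\limsup\ \mathbb E\big[G_j-Z+\theta\Psi(v)\big]\le0.$$
By (12), $\limsup\mathbb E\Psi(v)\le C'\beta^2s_0/J$, where $C'$ depends only on $\theta$.

If expert $j$ is selected, its score is at least that of expert $n_e$. Then
$$v_j-v_{n_e}\ge u^0_{n_e}-u^0_j\ge\log(1+\beta)\ge\beta/2.$$
So $\|v\|\ge\beta/3$, and (7) gives $\Psi(v)\ge\theta\beta^2/42$. Take $c_1=\theta^2/(42C')$. By Markov's inequality, expert $j$ is selected with limiting probability at most $\theta$. Every other action has conditional regret at least $(1-\theta)\beta$, which proves the lemma. ∎

### C.3 Counting sign patterns

Given affine functions $a_1,\dots,a_N$ on $\mathbb R^D$, call $T\subset[N]$ *cut* if some point has $a_y>0$ for all $y\in T$ and $a_y<0$ for all $y\notin T$.

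**Lemma 9.** *For every $\pi\in(0,1)$, the number of cut sets of size $r$ is at most*
$$\sum_{i=0}^{\min\{r,D\}}\pi^{-D}(1-\pi)^{-(r-i)}\binom{N+D+1}{\min\{i,D-i\}}.$$

*Proof.* The case $D=0$ is clear. Otherwise, choose a witness point for each cut set. Add $D+1$ functions whose common negative region is a bounded simplex containing all the witnesses. Perturb the hyperplanes into general position without changing any sign at a witness, and fix a generic linear height function.

Each cut $r$-set is now the positive set of a bounded cell, which has a lowest vertex $z$. The $D$ hyperplanes through $z$ define $2^D$ orthants. Exactly one has $z$ as its lowest point, so $z$ determines the cell. The opposite orthant has $z$ as its highest point.

Among these $D$ functions, let $P(z)$ be those positive on the first orthant and $P'(z)$ the others. If $|P(z)|=i$, then exactly $r-i$ functions are positive at $z$.

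Keep each function independently with probability $\pi$. Say that $z$ *survives* if its $D$ functions are kept and those $r-i$ are dropped. This has probability $\pi^D(1-\pi)^{r-i}$.

In the sampled arrangement, a surviving $z$ is the lowest point of the closed cell with positive set $P(z)$. It is also the highest point of the closed cell with positive set $P'(z)$. Each of the two sets thus determines $z$. Hence at most $\binom{N+D+1}{\min\{i,D-i\}}$ vertices with a given $i$ survive. Taking expectations completes the proof. ∎

### C.4 Proof of Theorem 4

**Lemma 10.** *Let $N=rM$ with $M\ge\max\{r,3\}$. Divide $[N]$ into $r$ blocks of size $M$, and let $T$ contain one independent uniform element of each block. Every affine space $A$ of dimension $D\le2r$ satisfies*
$$\mathbb Ee^{-K_T(A)}\le e^{6r}M^{D/2-r}.\tag{13}$$
*This law saturates every width $d<2r$ with slack $6+36r/\log N$.*

*Proof.* Let $E_1,\dots,E_N$ be independent standard exponential variables, and consider the functions $w_y-\log E_y$ on $A$. Since $1-e^{-t}\ge te^{-t}$, a fixed $w\in A$ witnesses that a fixed $T$ is cut with probability at least
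$$\exp\Big(\sum_{y\in T}w_y-\sum_{y\le N}e^{w_y}\Big)=e^{-K_T(w)-r}.$$
Thus $e^{-r}\sum_Te^{-K_T(A)}$ is at most the expected number of cut $r$-sets.

We have $N+D+1\le2N$. For $b\le D/2$,
$$\binom{2N}b\le(2M)^b\frac{r^b}{b!}\le(2e)^rM^{D/2}.$$
Lemma 9 with $\pi=\frac12$ therefore bounds the number of cut $r$-sets by $(32e)^rM^{D/2}$. Dividing by $M^r$ gives (13).

Put $K_0=(r-\lfloor d/2\rfloor)\log M$, and let $t_i$ be the element of $T$ in block $i$. On each block $i\le\lfloor d/2\rfloor$, take $w_y=-\lambda(y-t_i)^2$. For fixed $\lambda$, this uses two dimensions per block. On the other blocks, take $w_y=-\log M$, which costs $\log M$ per block. Letting $\lambda\to\infty$ proves (S1).

If $\dim A\le d+1-s$ with $s\ge0$, then (13) and $\sqrt N\le M\le N$ give
$$\mathbb Ee^{K_0-K_T(A)}\le e^{6r}M^{1-s/2}\le e^{6r}N^{1-s/4}.$$
The case $s=0$ gives (S2), since $\mathbb EX_+\le\log(1+\mathbb Ee^X)$. By Markov's inequality, the probability in (S3) is at most $e^{6r}N^{1-7s/32}$. This is at most $N^{-s/20}$ when $s\ge6+36r/\log N$. ∎

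*Remark.* Take $r=M=\sqrt n$ for a square $n\ge9$, and let the label be uniform on $T$. By (5), (13) and Jensen's inequality, $\mathcal M_{\mathsf L}(\mathcal H_d)\ge\frac14\log n-6$ for all $d<\sqrt n$. This is the example used in Section 4.

*Proof of Theorem 4.* Take $\theta=\epsilon/4$, $\beta=1-2\theta$ and $\eta=\min\{c_1/144,\,1/(8C_0)\}$. Use the law of Lemma 10 with
$$r=\lceil\eta J\log n\rceil,\qquad M=\Big\lfloor\frac n{2r}\Big\rfloor,\qquad\mu=r\omega\kappa,$$
where $\kappa$ is as in Lemma 8.

For $C$ large, we have $M\ge\max\{r,3\}$, $N\ge J^{C_1}$ and $r/\log N\le2\eta J+1$. The remaining conditions then hold as well:

- The slack is at most $42+72\eta J\le c_1J$.
- The mass $\mu$ is at most $C_0(2\eta+1/J)\le\frac12$.
- All label probabilities are at most $\max\{\kappa,2/n\}\le\theta$.

The distribution does not depend on $d$. For every $d<2r$, Lemmas 8 and 10 give
$$\underline\rho_d\ge(1-\theta)^2(1-2\theta)\ge1-\epsilon.\qquad∎$$

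We also verify the claim made after Theorem 4. In $\mathcal H^{\rm split}_{n_e}$ the class scores are constant. Along a minimizing sequence, $\hat p$ tends to the label marginal, whose entries are at most $\theta$, and $\Delta\to0$ at each of the finitely many inputs. Since $\|\tilde q-\hat q\|^2\le2\Delta/\omega$, expert $j$ is eventually selected everywhere.

### C.5 Proof of Theorem 5

For larger widths, the slack must not grow with $r$.

**Lemma 11.** *There is an absolute constant $C_2$ such that the following holds. If $d\ge2$, $r=\lfloor d/2\rfloor$ and $N\ge d^{C_2}$, then the uniform law on the $r$-subsets of $[N]$ saturates width $d$ with slack $8$.*

*Proof.* Take $K_0=0$, so that (S2) is trivial. For fixed $\lambda$, the vectors $w_y=-\lambda\prod_{t\in T}(y-t)^2$ lie in an affine space of dimension at most $2r$. Letting $\lambda\to\infty$ proves (S1).

For (S3), let $s\ge8$ and $D=\dim A\le d+1-s\le2r+2-s$. Put
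$$\lambda=\tfrac14\log N,\qquad t=\lfloor s/4\rfloor,\qquad r'=r-t\ge D/2+s/8.$$
Suppose that $K_T(w)<s\lambda/8$ for some $w\in A$. Each $y\in T$ with $w_y\le-\lambda$ contributes at least $\lambda/2$ to $K_T(w)$, so there are at most $t$ such labels. Each $y\notin T$ with $w_y\ge-\lambda$ contributes at least $N^{-1/4}$.

Hence, for $C_2$ large, $T$ has an $r'$-subset $T'$ with the following property. Some $w\in A$ has $w_y>-\lambda$ on $T'$, and $w_y<-\lambda$ on all but at most $N^{1/3}$ of the other labels. Call such a set *almost cut*. The probability in (S3) is at most $r^t\pi_0$, where $\pi_0$ is the probability that a uniform $r'$-set is almost cut.

Let $T'$ be uniform, and let $U$ be a uniform superset of $T'$ of size $M=\lfloor\sqrt N\rfloor$. If $T'$ is almost cut, then $U$ avoids its at most $N^{1/3}$ extra labels with probability at least $1-N^{-1/6}\ge\frac12$. In that case $T'$ is cut by the functions $w_y+\lambda$, $y\in U$. Conditionally on $U$, the set $T'$ is a uniform $r'$-subset of $U$.

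Apply Lemma 9 to these $M$ functions with $\pi=1-1/(2r)$. Since $D<2r$, we have $\pi^{-D}\le e$. Put $b=\min\{i,D-i\}$, so that $r'-i\le r'-b$ and $r'-b\ge s/8$. For $M\ge4r^2$,
$$\frac{\binom{M+2r}b}{\binom M{r'}}\le\Big(\frac r{M-r}\Big)^{r'-b}\Big(1+\frac{3r}{M-r}\Big)^r\le e\Big(\frac{2r}M\Big)^{r'-b}.$$
It follows that $\pi_0\le2e^2(r+1)(4r^2/M)^{s/8}$. Therefore, for $C_2$ large,
$$r^t\pi_0\le2e^2(r+1)\Big(\frac{4r^4}M\Big)^{s/8}\le N^{-s/20}.\qquad∎$$

*Proof of Theorem 5.* Take $\theta=\frac14$, $N=\lfloor n/2\rfloor$ and the law of Lemma 11. Put
$$\beta^2=\min\Big\{\frac14,\ \frac{J\log N}{4C_0r\omega}\Big\},\qquad\mu=\frac{C_0r\omega\beta^2}{J\log N}\le\frac14.$$
For $C$ large, all label probabilities are at most $\theta$ and the conditions of Lemma 8 hold. Thus $\underline\rho_d\ge\frac9{16}\beta$, which is the claimed bound. ∎
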